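# On the Rate Cost of Designing Distributed Quantizers for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor nodes quantize their features independently, and a central node classifies from the quantized values. Finding the best $R$-bit quantizers for a training set is NP-hard. We determine how many bits a polynomial-time design needs to come within $\varepsilon$ of their misclassification loss.

For two nodes and $R\ge3$, the answer is $\Theta(2^R/\varepsilon^2)$ bits per node unless P = NP, whatever the number of classes. More precisely, reaching loss $p\le 1/4$ when loss $\eta\in(0,p)$ is attainable costs $\Theta\big(2^R\log(1/p)/(1-\eta/p)^2\big)$ bits. The lower bound holds for linearly separable data in the plane, even if the nodes may interact.

For $K$ scalar features and quantizers whose cells are intervals, we give a near-linear-time design that uses $R+(1-1/K)\log(1/\varepsilon)+\log K+9$ bits per node. The coefficient $1-1/K$ is optimal under the Small Set Expansion Hypothesis.

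## I. Introduction

A quantizer that feeds a classifier only has to preserve the class label, and this can take far fewer bits than preserving the signal. Hanna, Ezzeldin, Sadjadpour, Fragouli and Diggavi [1] formulated the problem of designing such quantizers from training data when the features are spread over several nodes. They proved that optimal design is NP-hard, and proposed greedy and neural heuristics.

Hardness of the exact optimum leaves the designer's main question open. A designer can usually accept a slightly larger loss and a somewhat larger rate. If $R$ bits per node suffice in principle, how many suffice for quantizers that we can actually find?

**Contributions.** We answer this question in the two settings that [1] distinguishes: cells that may consist of many pieces, and cells that are single intervals.

- For two nodes and unrestricted cells, we determine the rate of polynomial-time design up to an absolute constant, simultaneously in the benchmark rate, the benchmark loss and the target loss (Theorem 1). Matching a 3-bit system to within $\varepsilon$ already takes $\Theta(1/\varepsilon^2)$ bits, that is, $2^{\Theta(1/\varepsilon^2)}$ quantization levels.
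- This lower bound assumes only P $\ne$ NP. It holds when the pretrained classifier simply compares two numbers and is correct on every training point. Its main ingredient is an approximate log-convexity inequality for correlated Gaussians (Lemma 2).
- For $K$ nodes and interval cells, we give a deterministic near-linear-time algorithm, `CAS`, with overhead $(1-1/K)\log(1/\varepsilon)+\log K+9$ bits. We prove that the leading coefficient is optimal under the Small Set Expansion Hypothesis (SSEH), which [1] also assumes (Theorem 2).

**Paper Organization.** Section II discusses earlier work and Section III fixes the model. Section IV treats unrestricted cells and Section V treats interval cells. The longer proofs are in Appendices A–D.

## II. Related Work

**Quantizer design.** NP-hardness of decentralized detection goes back at least to [2]. The hardness proofs in [1] concern systems that make no training errors. Its general-purpose algorithms are evaluated empirically, as is the later method of [3].

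**Efficient protocol design.** The closest work is by Bedaywi, Emmons, Haghtalab and Russell [4], who construct short protocols from a weak regularity lemma. In our setting, their upper bound is $O(2^R/\varepsilon^2)$ for a bounded number of classes, and grows to $O(16^R/\varepsilon^2)$ with many classes. They also show that an exponential increase in rate is necessary for *perfect* decisions.

Theorem 1(b) allows a constant excess loss and shows that the whole product $2^R/\varepsilon^2$ is necessary. Their upper bound is therefore optimal for two classes. Theorem 1(a) removes the dependence on the number of classes and improves the rate when the loss is small. Computing the deterministic communication complexity of a total function is also NP-hard [5], [6], which again concerns zero error.

**Optimal discretization.** Separating two planar point sets perfectly with the fewest axis-parallel lines admits a 2-approximation [7], and exact algorithms are studied in [8], [9]. Theorem 2 allows noisy labels and any number of features and classes. We know of no earlier result with the exponent $1-1/K$. We do not use the inapproximability factor stated for interval cells in [1]. The optimum in that reduction lies between $2|V_1|$ and $3|V_1|$, so the reduction does not establish that factor.

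**Techniques.** Our first algorithm combines the standard semidefinite relaxation of a constraint problem [10], random-sign sketches [11] and median amplification [12]. Our first reduction follows the long-code framework of Dinur, Mossel and Regev [13], including their treatment of paired coordinates and common influences. Invariance principles were applied to communication in [14].

Comparing three correlations on a rectangle is an idea of Chakrabarti and Regev [15], whose middle distribution is a product distribution. We need a multiplicative inequality around an arbitrary correlation matrix. Its proof uses an entropy bound on second moments of the kind proved by Eldan [16], and shifts correlations by common randomness as in [17].

## III. Notation and Problem Formulation

A dataset $\mathcal T$ is a list of $N$ labeled points $(\mathbf x,y)$ with $y\in\mathcal Y$. Repetitions are allowed, and we identify $\mathcal T$ with its empirical distribution. Node $k\in[K]$ observes the block $x_k$ of $\mathbf x$.

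A *system of rate $R$* consists of encoders $\mathcal E_k(x_k)$, each taking at most $2^R$ values, and a decoder $\mathcal D$. As in [1, Lemma 1], the decoder can make the pretrained classifier output any class by feeding it a representative of that class. We therefore treat $\mathcal D$ as an arbitrary map into $\mathcal Y$. The loss is
$$\mathcal L(\mathcal E,\mathcal D,\mathcal T)=\Pr_{(\mathbf x,y)\sim\mathcal T}\big[\mathcal D(\mathcal E_1(x_1),\dots,\mathcal E_K(x_K))\ne y\big].$$
For fixed encoders, the best decoder outputs the majority label of each message tuple.

Let $\mathrm{OPT}_R(\mathcal T)$ be the least loss at rate $R$. When each $x_k$ is a real number, let $\mathrm{OPT}^{\rm int}_R(\mathcal T)$ be the least loss at rate $R$ of an *interval system*, in which every encoder cell is an interval. Throughout, $m=2^R$ is an integer, $\log$ has base 2, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the operator norm.

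**Remark 1.** To prevent overfitting, [1] limits each cell to $r$ connected bins. Its hardness proofs for problems (P1) and (P2) take $r$ so large that the limit is inactive, which gives $\mathrm{OPT}_R$. Problem (P3) with scalar features gives $\mathrm{OPT}_R^{\rm int}$.

Our first algorithm can also be used with a bin limit. Suppose the benchmark has two scalar features and $r$ intervals per cell. Group the values of each feature into $O(rm/\varepsilon)$ consecutive blocks, each of which is a single value or has mass at most $\varepsilon/(2rm)$. The blocks cut by the benchmark have total mass at most $\varepsilon$. Running the algorithm on the blocks therefore raises the benchmark loss by at most $\varepsilon$, and produces encoders with $O(rm/\varepsilon)$ intervals, independently of $N$.

## IV. On the Complexity of Approaching an Optimal Two-Node System

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $K=2$, fix an integer $R\ge3$ and $0<\eta<p\le1/4$, and put*
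$$\delta=1-\frac\eta p,\qquad \Lambda=\frac{2^R\log(1/p)}{\delta^2}.$$

*(a) A deterministic polynomial-time algorithm, given $\mathcal T$ with any number of classes and $\mathrm{OPT}_R(\mathcal T)\le\eta$, finds a system of rate at most $C\Lambda$ and loss at most $p$.*

*(b) It is NP-hard to distinguish datasets with $\mathrm{OPT}_R(\mathcal T)\le\eta$ from datasets on which every system of rate $c\Lambda$ has loss greater than $p$. This holds for points in $\mathbb R^2$ labeled by $y=\mathbb I[x_1>x_2]$. It also holds if the second alternative covers all interactive protocols that exchange at most $2c\Lambda$ bits and decide from the transcript.*

*For $0<\varepsilon<1/4$, the least rate at which loss $\mathrm{OPT}_R+\varepsilon$ can be guaranteed in polynomial time is $\Theta(2^R/\varepsilon^2)$, unless P = NP.*

### A. A design that attains the bound

We try every decoder $D:[m]^2\to\mathcal Y$. For fixed $R$ there are polynomially many. For each value $a$ seen by node 1, introduce vectors $u_{a,1},\dots,u_{a,m}$ that are pairwise orthogonal and satisfy $\sum_i|u_{a,i}|^2=1$. Introduce $v_{b,1},\dots,v_{b,m}$ in the same way for node 2, and require $\langle u_{a,i},v_{b,j}\rangle\ge0$. Define
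$$P_y(a,b)=\sum_{i,j:\,D(i,j)=y}\langle u_{a,i},v_{b,j}\rangle .$$
Since $\sum_iu_{a,i}$ and $\sum_jv_{b,j}$ are unit vectors, $P(a,b)$ lies in $\mathcal P=\{P\in\mathbb R_{\ge0}^{\mathcal Y}:\sum_yP_y\le1\}$.

Minimizing $\mathbb E_{\mathcal T}[1-P_y(x_1,x_2)]$ is a semidefinite program. An optimal system gives the feasible solution $u_{a,i}=\mathbb I[\mathcal E_1(a)=i]$, $v_{b,j}=\mathbb I[\mathcal E_2(b)=j]$ for its own decoder. Hence we can find $D$ and feasible vectors of value at most $\mathrm{OPT}_R+p\delta/8$. The nodes will send sketches of these vectors.

**Lemma 1.** *For every integer $n\ge1$, there are encoders with shared randomness and rate $6mn$ from which the decoder computes $\widehat P\in\mathcal P$ satisfying $\mathbb E|\widehat P-P(a,b)|^2\le7/n$ for every $(a,b)$.*

*Proof.* Drop $a,b$ from the notation. Let $s$ be a vector of 4-wise independent uniform signs, and put $X_i=\langle u_i,s\rangle$ and $Y_j=\langle v_j,s\rangle$. For any matrix $M$, the variable $s^TMs$ has mean $\operatorname{tr}M$ and variance at most $2\|M\|_F^2$. The matrices $u_iv_j^T$ are orthogonal, and their squared Frobenius norms sum to 1. Thus $Z_y=\sum_{D(i,j)=y}X_iY_j$ satisfies $\mathbb EZ=P$ and $\mathbb E|Z-P|^2\le2$.

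Replace $X_i$ by $\lfloor\sqrt mX_i+\omega_i\rfloor/\sqrt m$, and likewise $Y_j$, using independent dithers uniform on $[0,1]$. Given $s$, the rounding errors $\xi_i,\xi'_j$ are independent and centered, with variance at most $1/(4m)$. Therefore
$$\sum_y\mathbb E\Big(\sum_{D(i,j)=y}\xi_iY_j\Big)^2\le\frac1{4m}\sum_{i,y}\Big|\sum_{j:D(i,j)=y}v_j\Big|^2=\frac14 .$$
The terms $X_i\xi'_j$ and $\xi_i\xi_j'$ contribute at most $1/4$ and $1/16$. These three errors are uncorrelated with each other and with $Z$. So the rounded estimate is unbiased and has mean square error at most 3. Average $n$ independent copies and project onto $\mathcal P$.

The variable $\sum_iX_i^2$ has mean 1 and variance at most 2. With probability at least $1-2/n$, its sum over the copies is at most $2n$. In that case Cauchy–Schwarz shows that the absolute values of the node's $mn$ integers sum to at most $3mn$. Unary coding with signs and separators then takes at most $5mn$ bits. Otherwise the node sends a failure symbol, and the decoder sets $\widehat P=0$. Failures at the two nodes add at most $4/n$ to the mean square error. ∎

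*Proof of Theorem 1(a).* Put $\alpha=\delta/16$, $n=\lceil1008/\alpha^2\rceil$ and $k=\lceil\log_4(1/p)\rceil$. Take $2k+1$ independent estimates from Lemma 1, at total rate $O(\Lambda)$. Let $\widetilde P$ be the estimate that is the center of the smallest ball containing $k+1$ estimates, and write $e=|\widetilde P-P|$.

Let $r$ be the median error of the estimates. The chosen ball has radius at most $2r$ and contains an estimate of error at most $r$, so $e\le3r$. Markov's inequality and a union bound give
$$\Pr[e>t]\le\binom{2k+1}{k+1}\Big(\frac{63}{nt^2}\Big)^{k+1}\le\Big(\frac\alpha{2t}\Big)^{2k+2}.$$
Integrating, $\mathbb E\big[e\,\mathbb I[e>\alpha]\big]\le\alpha4^{-k}\le\alpha p$.

If a coordinate of $\widetilde P$ exceeds $1/2$, raise it by $\alpha$, capped at 1. Then remove at most $\alpha$ in total from the other coordinates so as to stay in $\mathcal P$. If no coordinate exceeds $1/2$, change nothing. Call the result $\phi$, and output each label $y$ with probability at least $\phi_y$. We claim that
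$$1-\phi_y\le(1+8\alpha)(1-P_y)+2e\,\mathbb I[e>\alpha].$$
We always have $\phi_y\ge P_y-e-\alpha$, which proves the claim if $e>\alpha$ or $P_y\le3/4$. In the remaining case $\widetilde P_y>1/2$, so $\phi_y\ge P_y$ and the claim again holds.

The expected loss is thus at most
$$(1+\delta/2)(\mathrm{OPT}_R+p\delta/8)+p\delta/8. \tag{1}$$
When $\mathrm{OPT}_R\le(1-\delta)p$, this is at most $(1-\delta/4)p$.

Each input undergoes a constant number of roundings. We can therefore compute the vectors to finite precision and restrict the dithers to a grid of constant size, at a cost of at most $p\delta/4$ in expected loss. There are constantly many sign vectors, each drawn from a space of polynomial size. Enumerate all these choices, equip each pair of encoders with its majority decoder, and keep the best system. ∎

With $p=1/4$ and $\delta=\varepsilon$, bound (1) shows that this algorithm has loss at most $\mathrm{OPT}_R+\varepsilon$ on every dataset. Part (b) with $p=1/4$ and $\eta=1/4-\varepsilon$ gives the matching lower bound in the last sentence of the theorem.

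### B. Hardness of using fewer bits

From a 2-to-1 game we construct distributions $\mu_t$, $0\le t\le1$, on pairs of features. If the game is almost satisfiable, some $R$-bit system outputs 1 under $\mu_t$ with probability close to $t$. If the game has small value, the corresponding probability for every short protocol is almost log-convex in $t$. The function $t\mapsto t$ is far from log-convex near zero, and a labeled mixture of $\mu_0,\mu_h,\mu_{2h}$ turns this difference into a gap in loss.

The log-convexity comes from the next lemma. For measurable $f:\mathbb R^d\to[0,1]$ and $g:\mathbb R^{d'}\to[0,1]$, write $S(C)=\mathbb Ef(X)g(Y)$, where $X,Y$ are jointly Gaussian, each is standard, and $\mathbb EXY^T=C$.

**Lemma 2.** *If $\|C+\Delta\|,\|C-\Delta\|\le\rho$ with $0<\rho<1$, then*
$$\sqrt{S(C+\Delta)\,S(C-\Delta)}\ \ge\ S(C)^{\cosh\theta},\qquad\theta=\frac{\sqrt2\,\|\Delta\|}{1-\rho}.$$

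The exponent does not depend on the dimensions, and for small $\|\Delta\|$ it exceeds 1 only by a quadratic amount. In the reduction $\|\Delta\|^2=O(\delta^2/2^R)$, which accounts for the factor $2^R/\delta^2$. Appendix A proves Lemma 2, and Appendix B proves Theorem 1(b).

## V. Coarsen-and-Select (`CAS`) Quantizer

**Theorem 2.** *Suppose each of $K\ge2$ nodes observes one real feature, and $m=2^R$ is part of the input.*

*(a) For any dataset and any $0<\varepsilon<1$, `CAS` finds an interval system with loss at most $\mathrm{OPT}_R^{\rm int}+\varepsilon$ and rate at most*
$$R+\Big(1-\frac1K\Big)\log\frac1\varepsilon+\log K+9.$$

*(b) Assume SSEH. For every $K\ge2$, every $0<\gamma<1-1/K$ and every sufficiently small fixed $\varepsilon$, it is NP-hard to find an interval system with this loss and rate $R+(1-1/K-\gamma)\log(1/\varepsilon)$, even for two classes.*

The two parts are proved in Appendices C and D. Here we describe the algorithm.

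A *grid* $S$ is a finite set of thresholds on each axis, and $|S|$ is the largest number of thresholds on one axis. The thresholds of one axis cut space into *slabs*, and all thresholds together cut it into *cells*. Let $F(S)$ be the accuracy of the majority decoder on $S$. Adding thresholds never decreases $F$.

Fix a current grid $S$, with majority classifier $h$, and a grid $P$ of candidate thresholds. The *weight* of a cell of $S\cup P$ is the accuracy gained by replacing $h$ on that cell with the cell's majority label. Weights are nonnegative and sum to $W=F(S\cup P)-F(S)$. We use two operations.

- **Coarsen$(P,\theta)$.** On each axis, scan the slabs of $P$ in order. Add a slab to the current block if the block's weight stays at most $\theta$, and otherwise start a new block. Return the thresholds between blocks.
- **Select$(P,b)$.** For each axis in turn, choose its $b$ heaviest $P$-slabs (all of them if there are fewer), and discard the weight of every cell outside them. Return the endpoints of the chosen slabs.

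If $W$ is large, selection makes substantial progress. If $W$ is small, coarsening removes most candidates while preserving a good solution.

> **Algorithm 1: `CAS`**
>
> Set $S\gets\emptyset$ and $I\gets\lfloor\log(1/\varepsilon)\rfloor$. For $g=2^I\varepsilon,\,2^{I-1}\varepsilon,\dots,\varepsilon$, perform the following round twice.
>
> 1. Set $b=\lceil36Km\,g^{-(1-1/K)}\rceil$ and $J=1+\lceil\log_4(1/g)\rceil$.
> 2. Let $P_0$ contain all midpoints between consecutive distinct values of each feature.
> 3. For $j=0,\dots,J-1$, set $P_{j+1}=\mathrm{Coarsen}(P_j,\theta_j)$, where $\theta_j=g/(4^{j+1}Km)$.
> 4. Replace $S$ by the most accurate of the grids $S\cup\mathrm{Select}(P_j,b)$, $1\le j\le J$.
>
> Return $S$ with its majority decoder.

**Complexity of `CAS`.** At most $N$ cells are nonempty, so each operation takes $O(KN\log N)$ steps by sorting. The total is $O(KN\log N\log^2(2/\varepsilon))$. For comparison, the greedy heuristic of [1] takes $O(KN^22^R)$ steps.

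**Remark 2.** Equal-mass quantization ignores the labels. By the argument of Remark 1, it reaches loss $\mathrm{OPT}_R^{\rm int}+\varepsilon$ with $R+\log(K/\varepsilon)+O(1)$ bits. Under SSEH, Theorem 2 shows that efficient use of the labels improves this worst-case guarantee by exactly $(1/K+o(1))\log(1/\varepsilon)$ bits per node.

## VI. Conclusions

The rate cost of efficient design depends sharply on the shape of the cells. With unrestricted cells and two nodes, $R$ bits become $\Theta(2^R/\varepsilon^2)$ bits. With interval cells and fixed $K$, they become $R+(1-1/K+o(1))\log(1/\varepsilon)$ bits, where the lower bound is conditional on SSEH. Both statements concern worst-case data. The constants in Theorem 1 are not optimized, its algorithm is polynomial only for fixed parameters, and its lower bound does not cover $R\le2$.

## Appendix A. Approximate Log-Convexity

We prove Lemma 2. We may assume that neither $f$ nor $g$ vanishes almost everywhere. Then $S$ is positive and smooth on $\{\|C\|<1\}$.

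**Step 1: zero correlation.** Let $s(t)=S(t\Delta)$. Consider the probability measure with density $f/\mathbb Ef$ relative to the standard Gaussian. Denote its mean by $\alpha$ and its covariance by $I+A$. Define $\beta$ and $I+B$ from $g$ in the same way. Differentiating the joint Gaussian density at $t=0$ gives
$$\frac{s'(0)}{s(0)}=\alpha^T\Delta\beta,\qquad\frac{s''(0)}{s(0)}=\operatorname{tr}\big[(A+\alpha\alpha^T)\Delta(B+\beta\beta^T)\Delta^T\big].$$
Hence
$$(\ln s)''(0)=\operatorname{tr}(A\Delta B\Delta^T)+\alpha^T\Delta B\Delta^T\alpha+\beta^T\Delta^TA\Delta\beta .$$
Since $A,B\succ-I$, the last two terms sum to at least $-\|\Delta\|^2(|\alpha|^2+|\beta|^2)$.

Let $(\lambda_i,e_i)$ and $(\nu_j,e'_j)$ be orthonormal eigensystems of $A$ and $B$. The trace equals $\sum_{i,j}\lambda_i\nu_jw_{ij}$, where $w_{ij}=(e_i^T\Delta e_j')^2$ has row and column sums at most $\|\Delta\|^2$. Put $\psi(x)=x-\ln(1+x)\ge0$. With $z=(1+\lambda)(1+\nu)$, we have
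$$\lambda\nu+\psi(\lambda)+\psi(\nu)=z-1-\ln z\ge0.$$
Consequently,
$$(\ln s)''(0)\ge-\|\Delta\|^2\Big(|\alpha|^2+\sum_i\psi(\lambda_i)+|\beta|^2+\sum_j\psi(\nu_j)\Big).$$

Gaussians maximize entropy for a given covariance. So the measure defined by $f$ has relative entropy at least $\frac12\big(|\alpha|^2+\sum_i\psi(\lambda_i)\big)$ with respect to the standard Gaussian. Its density is at most $1/\mathbb Ef$, so this relative entropy is at most $\ln(1/\mathbb Ef)$. The same holds for $g$, and $s(0)=\mathbb Ef\,\mathbb Eg$. Therefore
$$(\ln s)''(0)\ge-2\|\Delta\|^2\ln(1/s(0)). \tag{2}$$

**Step 2: arbitrary correlation.** Let $\|C_0\|\le\rho$, and now put $s(t)=S(C_0+t\Delta)$. For small $t$, write
$$(X,Y)=\sqrt\rho\,W+\sqrt{1-\rho}\,W',$$
where $W,W'$ are independent Gaussian pairs with standard marginals and cross-covariances $C_0/\rho$ and $t\Delta/(1-\rho)$. Let $s_W(t)=\mathbb E[f(X)g(Y)\mid W]$. Applying (2) conditionally gives, at $t=0$,
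$$s_W''\ge(s_W')^2/s_W-\theta^2s_W\ln(1/s_W).$$

Since $f,g$ are bounded, the derivatives of $s_W$ are bounded uniformly in $W$, and we may average over $W$. Cauchy–Schwarz and the concavity of $x\ln(1/x)$ yield
$$s''\ge(s')^2/s-\theta^2s\ln(1/s)\qquad\text{at }t=0.$$

**Step 3: integration.** Every matrix $C+t\Delta$ with $|t|\le1$ has norm at most $\rho$. By Step 2, $u(t)=-\ln S(C+t\Delta)$ satisfies $u''\le\theta^2u$ on $[-1,1]$. So does the even function $U(t)=u(t)+u(-t)$.

The function $U'(t)\cosh\theta t-\theta U(t)\sinh\theta t$ vanishes at 0 and is nonincreasing. Thus $U(t)/\cosh\theta t$ is nonincreasing on $[0,1]$. This gives $U(1)\le2u(0)\cosh\theta$, which is the lemma. ∎

## Appendix B. NP-Hardness for Two Nodes

### A. Two known results

A *2-to-1 game* is a bipartite multigraph with a map $\pi_e:[2n]\to[n]$ on each edge $e=(u,v)$, all of whose fibers have size two. Its value is the largest fraction of edges satisfying $\pi_e(\ell(u))=\ell(v)$ under a labeling $\ell$ of the vertices.

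**Fact 1** (2-to-1 Games Theorem [18], [19]; see [20, Sec. 1.1] for this formulation). *For every $\zeta>0$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$, with $n$ bounded in terms of $\zeta$.*

Let $\Omega$ be a finite set with the uniform measure, and fix an orthonormal basis of its mean-zero functions. Every $f:\Omega^n\to[0,1]$ is a multilinear polynomial in the basis functions of its coordinates. Let $\widehat f_J$ be the vector of coefficients of the monomials involving exactly the coordinates in $J$. Define
$$\mathrm{Inf}_j^{\le d}(f)=\sum_{J\ni j,\ |J|\le d}|\widehat f_J|^2 .$$
These influences do not depend on the basis. Each is at most 1, and they sum to at most $d$.

**Fact 2** (Invariance principle [21, Sec. 3]). *For all $\Omega$, $\sigma\in(0,1)$ and $\xi>0$, there are $d_1,\tau_1>0$, independent of $n$, with the following property. Suppose $f:\Omega^n\to[0,1]$ has $\mathrm{Inf}_j^{\le d_1}(f)\le\tau_1$ for all $j$. Multiply each $\widehat f_J$ by $\sigma^{|J|}$ and replace the basis functions by independent standard Gaussians. The resulting polynomial is within $\xi$ in $L^2$ of its truncation to $[0,1]$.*

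### B. The gadget

Let $\Sigma=\mathbb F_2^R\setminus\{0\}$. For $s\in\{0,1\}$, define a distribution $G_s$ on $\Sigma^2\times\Sigma$ as follows. Draw $(x,x')$ uniformly, and then draw $z\in\Sigma$ uniformly subject to
$$\langle x,z\rangle=\langle x',z\rangle=s.$$
There are at least $m/4-1\ge1$ choices if $x\ne x'$, and at least $m/2-1$ if $x=x'$.

The distribution is invariant under $(x,x',z)\mapsto(Ax,Ax',A^{-T}z)$ for invertible $A$, so $z$ is uniform. For $0\le t\le1$, put $G_t=(1-t)G_0+tG_1$. Let $C_t$ be the cross-covariance matrix, under $G_t$, of the bases on $\Sigma^2$ and $\Sigma$. It is affine in $t$.

**Lemma 3.** *For all $t$, $\|C_t\|\le\rho:=8/(3\sqrt m)\le\sqrt{8/9}$.*

*Proof.* By convexity it suffices to treat $t\in\{0,1\}$. Consider the Markov chain $z\to(x,x')\to z'$ that resamples conditionally under $G_t$. On mean-zero functions it acts as $C_t^TC_t$. The invertible matrices act 2-transitively on $\Sigma$, so this action is the scalar $\lambda=\|C_t\|^2$. Taking the trace of the transition matrix,
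$$1+(m-2)\lambda=(m-1)\Pr[z'=z]\le\frac{m-2}{m/4-1}+\frac1{m/2-1}.$$
Hence $m\lambda\le3+\frac{16}{m-4}+\frac4{(m-2)^2}\le\frac{64}9$ for $m\ge8$. ∎

Let $0<h\le1/2$. Take $C=C_h$ and $\Delta=h(C_1-C_0)$ in Lemma 2, so that $C-\Delta=C_0$ and $C+\Delta=C_{2h}$. Lemma 3 gives $\theta=O(h/\sqrt m)$ with an absolute implied constant. There is therefore an absolute constant $c_1\ge4$ such that
$$\cosh\theta\le1+\kappa,\qquad\kappa:=c_1h^2/m.$$

**Lemma 4.** *Given $R,h$ and $\xi>0$, there are $d,\tau>0$, independent of $n$, such that the following holds. Let $f:(\Sigma^2)^n\to[0,1]$ and $g:\Sigma^n\to[0,1]$ satisfy $\min\{\mathrm{Inf}_j^{\le d}(f),\mathrm{Inf}_j^{\le d}(g)\}<\tau$ for all $j$. Then $s_t=\mathbb E_{G_t^{\otimes n}}[fg]$ satisfies*
$$\sqrt{s_0s_{2h}}\ge s_h^{1+\kappa}-\xi.$$

*Proof.* We have
$$s_t=\sum_J\widehat f_J^{\,T}C_t^{\otimes|J|}\,\widehat g_J, \tag{3}$$
and term $J$ has absolute value at most $\rho^{|J|}|\widehat f_J||\widehat g_J|$.

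Fix a small $\xi'>0$. Choose $\sigma<1$ with $(1-\sigma^{2k})\rho^k\le\xi'$ for all $k\ge0$. Take $d_1,\tau_1$ from Fact 2, valid for both alphabets with error $\xi'$. Choose $d\ge d_1$ with $\rho^d\le\xi'$.

Let $B$ be the set of coordinates at which $f$ or $g$ has $\mathrm{Inf}^{\le d}$ above $\tau_1$. Then $|B|\le2d/\tau_1$. Averaging both functions over the coordinates in $B$ deletes the terms of (3) that meet $B$. By Cauchy–Schwarz, this changes $s_t$ by at most $\rho^d+|B|\sqrt\tau$, which is at most $2\xi'$ for small enough $\tau$.

Both averaged functions satisfy the hypothesis of Fact 2. Damping their coefficients by $\sigma^{|J|}$ changes (3) by at most $\xi'$. Substituting Gaussians with cross-covariance $I_n\otimes C_t$ leaves (3) unchanged. Truncating both polynomials to $[0,1]$ changes the expectation by at most $2\xi'$.

We have obtained one pair of $[0,1]$-valued Gaussian functions, independent of $t$, with $|S(I_n\otimes C_t)-s_t|\le5\xi'$. Tensoring with $I_n$ preserves operator norms, so Lemma 2 applies with the same $\theta$. For small $\xi'$, the claim follows from the uniform continuity of $\sqrt{xy}-z^{1+\kappa}$ on $[0,1]^3$. ∎

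### C. The reduction

Given a 2-to-1 game, define $\mu_t$ as follows. Draw a uniform edge $e=(u,v)$. Draw $x\in\Sigma^{2n}$ and $z\in\Sigma^n$ by sampling $(x_{\pi_e^{-1}(j)},z_j)\sim G_t$ independently for each $j\in[n]$. Node 1 observes $(u,x)$, and node 2 observes $(v,z)$.

Suppose a labeling $\ell$ satisfies a $1-\zeta$ fraction of the edges. In the *intended system*, the nodes send $x_{\ell(u)}$ and $z_{\ell(v)}$, and the decoder outputs their inner product. This system has rate $R$. Under $\mu_t$, it outputs 1 with probability within $\zeta$ of $t$.

A *rectangle* is the product of a set of observations of node 1 and a set of observations of node 2.

**Lemma 5.** *Given $R,h$ and $\xi>0$, the following holds for all sufficiently small $\zeta$. If the game has value at most $\zeta$, then every rectangle $Q$ satisfies*
$$\sqrt{\mu_0(Q)\mu_{2h}(Q)}\ge\mu_h(Q)^{1+\kappa}-\xi.$$

*Proof.* Write the indicator of $Q$ as $f_u(x)g_v(z)$. Take $d,\tau$ from Lemma 4 with error $\xi/2$. Call $e=(u,v)$ *bad* if $f_u$, with its coordinates paired by $\pi_e$, and $g_v$ violate the hypothesis of that lemma.

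Give $u$ the list $\{i:\mathrm{Inf}_i^{\le2d}(f_u)\ge\tau/2\}$, and give $v$ the list $\{j:\mathrm{Inf}_j^{\le d}(g_v)\ge\tau\}$. These lists do not depend on an edge, and their sizes are at most $4d/\tau$ and $d/\tau$.

The degree-$d$ influence of a pair is at most the sum of the degree-$2d$ influences of its two members. So the lists at a bad edge contain a satisfying pair of labels. Independent uniform choices from the lists satisfy each bad edge with probability at least $\tau^2/(4d^2)$. The fraction of bad edges is therefore at most $4d^2\zeta/\tau^2$, which is at most $\xi/2$ for small $\zeta$.

Let $s_t(e)$ be the probability of $Q$ under $\mu_t$ given $e$. Cauchy–Schwarz, Lemma 4 and Jensen's inequality give
$$\sqrt{\mu_0(Q)\mu_{2h}(Q)}\ge\mathbb E_e\sqrt{s_0(e)s_{2h}(e)}\ge\mathbb E_e\,s_h(e)^{1+\kappa}-\xi\ge\mu_h(Q)^{1+\kappa}-\xi.\qquad∎$$

A system of rate $c\Lambda$, or a deterministic protocol of length $2c\Lambda$, partitions the inputs into at most $L=4^{c\Lambda}$ labeled rectangles. Randomized protocols are mixtures of deterministic ones and cannot have smaller loss. For any family of at most $L$ disjoint rectangles with union $A$, Lemma 5 and convexity give
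$$\sum_Q\sqrt{\mu_0(Q)\mu_{2h}(Q)}\ge L^{-\kappa}\mu_h(A)^{1+\kappa}-L\xi. \tag{4}$$

Put $\delta_0=1/(2c_1)\le1/8$. Take $h=4\delta$ if $\delta\le\delta_0$, and $h=1/2$ otherwise. In both cases $\kappa\le c_1^3\delta^2/m$. With $c=1/(40c_1^3)$, this gives
$$L^{-\kappa}\ge p^{1/20}. \tag{5}$$

**Case 1: $\delta\le\delta_0$.** Here $\kappa\le2c_1\delta^2\le\delta$. Put $w=(1+\delta)p$ and use the following labeled mixture.

| Probability | Features | Label |
|---|---|---|
| $1-5w/4$ | $\mu_0$ | 0 |
| $w$ | $\mu_h$ | 1 |
| $w/4$ | $\mu_{2h}$ | 0 |

If the game has value at least $1-\zeta$, the intended system has loss at most
$$w(1-h)+\frac w4\cdot2h+\zeta=\eta-2\delta^2p+\zeta.$$

Now suppose the value is at most $\zeta$. Let $A$ be the set on which a classifier with at most $L$ rectangles outputs 1, and put $a=\mu_h(A)$. By the AM–GM inequality, its loss satisfies
$$w(1-a)+\frac w4\mu_{2h}(A)+\Big(1-\frac{5w}4\Big)\mu_0(A)\ \ge\ w(1-a)+w\sqrt{\frac1w-\frac54}\,\sqrt{\mu_0(A)\mu_{2h}(A)} .$$
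Since $w\le9p/8$ and $p\le1/4$, we have $1/w-5/4\ge1/(2p)\ge p^{-1/2}$. By Cauchy–Schwarz, $\sqrt{\mu_0(A)\mu_{2h}(A)}$ is at least the left side of (4). Using (5), the loss is therefore at least
$$w(1-a+a^{1+\kappa})-L\xi.$$
Finally, $a-a^{1+\kappa}\le\kappa a\ln(1/a)\le\delta/2$. So the loss is at least
$$p(1+\delta)(1-\delta/2)-L\xi\ \ge\ p+p\delta/4-L\xi.$$

**Case 2: $\delta>\delta_0$.** Draw a uniform label $y\in\{0,1\}$ and features from $\mu_y$. If the game has value at least $1-\zeta$, the intended system has loss at most $\zeta$.

Suppose the value is at most $\zeta$. The best labeling of a partition into at most $L$ rectangles has loss $e=\frac12\sum_Q\min\{\mu_0(Q),\mu_1(Q)\}\le\frac12$. Cauchy–Schwarz, (4) and (5) give
$$2\sqrt{e(1-e)}\ge\sum_Q\sqrt{\mu_0(Q)\mu_1(Q)}\ge p^{1/20}-L\xi.$$
For $p\le1/4$ we have $2\sqrt{p(1-p)}\le p^{1/10}<p^{1/20}$. Thus $e$ exceeds $p$ by a positive constant when $\xi$ is small.

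In both cases, choose $\xi$ and then $\zeta$ sufficiently small. We obtain a constant $\omega=\omega(R,\eta,p)>0$ such that the intended system has loss at most $\eta-\omega$ for games of high value, while every classifier with at most $L$ rectangles has loss at least $p+\omega$ for games of low value.

### D. Making the data linearly separable

We use the small discrepancy of the comparison function, proved through Hilbert's inequality (cf. [22]). On $[M]^2$, put $\nu_1(i,j)=1/(Z(i-j))$ for $i>j$ and zero otherwise, and put $\nu_0(i,j)=\nu_1(j,i)$. The normalizing constant is
$$Z=\sum_{k=1}^{M-1}\frac{M-k}k\ge M(\ln M-1).$$
Hilbert's inequality states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Hence $|\nu_1(Q)-\nu_0(Q)|\le\pi/(\ln M-1)$ for every rectangle $Q\subseteq[M]^2$. Choose a constant $M$ that makes this at most $\omega/(3L)$.

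Given observations $(a,b)$ and label $y$ from the reduction, independently draw $(i,j)\sim\nu_y$. Set
$$x_1=i+\iota(a),\qquad x_2=j+\iota(b),$$
where $\iota$ maps the observations injectively into $(0,1)$. Then $y=\mathbb I[x_1>x_2]$. The intended system reads only the fractional parts, so its loss is unchanged.

Consider any classifier with at most $L$ rectangles. For fixed $(a,b)$ it has at most $L$ rectangles in $(i,j)$. Replacing $\nu_1$ by $\nu_0$ therefore changes its loss by at most $\omega/3$. After this replacement, $(i,j)$ is independent of $(a,b,y)$, and each fixed $(i,j)$ gives a classifier with at most $L$ rectangles in $(a,b)$. For games of low value, the original loss is thus at least $p+2\omega/3$.

The final distribution has an explicit support of polynomial size. Rounding its probabilities gives a dataset of polynomial size, contained in this support and within total variation distance $\omega/3$. Fact 1 completes the proof of Theorem 1(b). ∎

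## Appendix C. The Guarantee of `CAS`

Fix $S,h,P,W$ as in Section V, and let $n$ be the largest number of $P$-slabs on an axis.

**Lemma 6.** *(i) Select$(P,b)$ adds at most $2b$ thresholds per axis and increases the accuracy by at least $\min\{1,b/n\}^KW$.*

*(ii) The grid $P'=\mathrm{Coarsen}(P,\theta)$ has at most $2W/\theta+1$ slabs per axis. For every $O\subseteq P$ there is $O'\subseteq P'$ with $|O'|\le2|O|$ and*
$$F(S\cup O')\ge F(S\cup O)-K|O|\theta.$$

*Proof.* (i) Each axis retains at least a $\min\{1,b/n\}$ fraction of the remaining weight. Every retained cell of $S\cup P$ is a cell of the new grid. Use the majority label on the retained cells and $h$ elsewhere.

(ii) Any two consecutive blocks have total weight greater than $\theta$, which gives the count. A threshold of $O$ that is absent from $P'$ lies inside a block of several slabs, and such a block has weight at most $\theta$. Form $O'$ by replacing each such threshold with the finite endpoints of its block.

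Use $h$ on the union of these blocks and the majority classifier of $S\cup O$ elsewhere. This classifier is constant on the cells of $S\cup O'$. On each affected cell of $S\cup P$ it loses at most the weight of that cell. The total loss is at most $K|O|\theta$. ∎

Put $F^*=1-\mathrm{OPT}_R^{\rm int}$.

**Lemma 7.** *If $F^*-F(S)\ge g$, a round with parameter $g$ increases the accuracy by at least $g/2$.*

*Proof.* Let $W_j,n_j$ be the values of $W,n$ for $P_j$. Take an optimal grid $O_0\subseteq P_0$, so that $|O_0|<m$. Lemma 6(ii) gives grids $O_j\subseteq P_j$ with $|O_j|\le2^jm$ and
$$F(S\cup O_j)\ge F^*-\sum_{i\ge0}K2^im\theta_i=F^*-g/2.$$
Hence $W_j\ge g/2\ge\theta_j$, and
$$n_{j+1}\le3W_j/\theta_j=\bar n\,4^jW_j,\qquad\text{where }\bar n=12Km/g.$$
Note that $b\ge3\bar n g^{1/K}$.

Suppose every selection gains less than $g/2$. By Lemma 6(i), we then have $n_j>b$ and $W_j<(g/2)(n_j/b)^K$ for $1\le j\le J$.

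We show by induction that $n_j\le\bar n4^{1-j}$. For $j=1$ this follows from $W_0\le1$. Since $K\ge2$, the inductive step is
$$n_{j+1}\le\bar n\,4^j\cdot\frac12\Big(\frac{4^{1-j}}3\Big)^K\le\bar n\,4^j\cdot\frac{4^{2-2j}}{18}\le\bar n\,4^{-j}.$$
Thus $n_J\le\bar ng\le b$, a contradiction. ∎

*Proof of Theorem 2(a).* If $F^*-F(S)\le2g$, then Lemma 7 shows that two rounds reduce the gap to at most $g$. The first value of $g$ is at least $1/2$, so the final gap is at most $\varepsilon$.

Each round adds at most $2b\le74Km\,g^{-(1-1/K)}$ thresholds per axis. The final number of intervals per axis is therefore at most
$$1+148Km\,\varepsilon^{-(1-1/K)}\sum_{i\ge0}2^{-i/2}\le512Km\,\varepsilon^{-(1-1/K)}.\qquad∎$$

## Appendix D. Hardness for Interval Cells

We identify a weighted graph on a vertex set $V$ with its reversible random-walk operator $H$. Let $\mu$ be its stationary measure, and put $e(A)=\langle1_A,H1_A\rangle_\mu$.

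SSEH states that for every $\xi>0$ there is $s>0$ for which the following cases are NP-hard to distinguish: some set of measure $s$ has $e(A)\ge(1-\xi)s$, or every such set has $e(A)\le\xi s$.

**Fact 3** (Raghavendra, Steurer and Tulsiani [23, Theorem 3.5]). *Assume SSEH. There is $a>0$ such that, for all integers $q\ge2$ and all $\zeta>0$, the following cases are NP-hard to distinguish.*

- *YES: some set $A^*$ has $\mu(A^*)=1/q$ and $e(A^*)\ge1/(2q)$.*
- *NO: every set $A$ has $e(A)\le\mu(A)^{1+a}+\zeta$.*

This is their theorem with its noise parameter fixed to a small constant. We have bounded Gaussian noise stability by the standard inequality $\Gamma_\rho(x)\le x^{2/(1+\rho)}$.

We first turn this into a gap for $K$-tuples, similar in form to Khot's quasi-random PCP [24]. The next lemma is a variant of the passage from small-set expansion to norm bounds in [25].

**Lemma 8.** *Fix $\beta\in(0,1)$ and an even integer $t>2K/(a\beta)$. For every sufficiently small $\tau>0$ there is $\zeta>0$ such that, in the NO case, every $f:V\to[0,1]$ with $\mathbb E_\mu f\le\tau$ satisfies*
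$$\mathbb E_\mu(H^tf)^K\le2^{K+1}\tau^{K(1-\beta)}.$$

*Proof.* Put $\lambda=\tau^{1-\beta}$ and $A=\bigcup_{i=0}^t\{H^if>\lambda\}$. Markov's inequality gives $\mu(A)\le(t+1)\tau^\beta$.

Along a random walk $v_0,\dots,v_t$, the values $H^{t-i}f(v_i)$ form a martingale. Stopping it at the first vertex outside $A$ shows that $H^tf\le\lambda+s$, where $s(v)$ is the probability that the whole walk from $v$ lies in $A$. Since $(\lambda+s)^K\le2^K(\lambda^K+s)$, it suffices to prove $\mathbb Es\le\tau^K$.

Put $\chi=((t+1)\tau^\beta)^a$, so that $e(B)\le\chi\mu(B)+\zeta$ for every $B\subseteq A$. Let $Z\subseteq A$ maximize $e(Z)-2\chi\mu(Z)$. The maximum is nonnegative, so $\mu(Z)\le\zeta/\chi$. Since $e$ is superadditive on disjoint sets, every $B\subseteq A\setminus Z$ satisfies $e(B)\le2\chi\mu(B)$.

Let $\varphi\ge0$ be supported on $A\setminus Z$, and let $(u,v)$ be a stationary edge. Integrating over level sets gives $\mathbb E\min\{\varphi(u),\varphi(v)\}^2\le2\chi\,\mathbb E\varphi^2$. Also $\mathbb E\max\{\varphi(u),\varphi(v)\}^2\le2\,\mathbb E\varphi^2$. By Cauchy–Schwarz,
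$$\langle\varphi,H\varphi\rangle\le2\sqrt\chi\,\mathbb E\varphi^2 .$$

As $H$ is self-adjoint with nonnegative entries, its restriction to $A\setminus Z$ has norm at most $2\sqrt\chi$. Therefore
$$\mathbb Es\le(2\sqrt\chi)^t+(t+1)\zeta/\chi.$$
The first term is $O(\tau^{a\beta t/2})=o(\tau^K)$. The second is at most $\tau^K/2$ for small $\zeta$. ∎

*Proof of Theorem 2(b).* Choose $\beta>0$ with $(1+K\gamma)(1-\beta)>1$, and choose $t$ as in Lemma 8. For small $\varepsilon$, put
$$q=\Big\lfloor\frac{2^{-tK}}{8\varepsilon}\Big\rfloor,\qquad B=\varepsilon^{-(1-1/K-\gamma)},\qquad\tau=\frac{8KB}q=O(\varepsilon^{1/K+\gamma}).$$
Take $\zeta$ from Lemma 8 and a graph from Fact 3, with isolated vertices removed. Replace each vertex $v$ by $\lceil q|V|\mu(v)\rceil$ copies, and number all copies consecutively. Set $m=8|V|$.

To draw a labeled point, take $v\sim\mu$ and run $K$ independent walks of length $t$ from $v$. Let $i_k$ be a uniform copy of the endpoint of walk $k$. Draw independent uniform signs $\sigma_k$, and output
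$$x_k=4i_k+\sigma_k\quad(k\in[K]),\qquad y=\sigma_1\cdots\sigma_K.$$

**YES case.** The vertices of $A^*$ have at most $2|V|$ copies. On every axis, place thresholds at $4i-2$, $4i$ and $4i+2$ for each of these copies $i$. This uses fewer than $m$ thresholds.

Whenever all endpoints lie in $A^*$, the cell determines the point and its label. Since $t$ is even, Jensen's inequality for the spectral measure gives $\langle1_{A^*},H^t1_{A^*}\rangle\ge2^{-t}/q$. A second application, on $A^*$, shows that this event has probability
$$\mathbb E(H^t1_{A^*})^K\ge2^{-tK}/q\ge8\varepsilon.$$
Majority decoding is correct on at least half of the remaining mass. The accuracy is thus at least $1/2+4\varepsilon$.

**NO case.** Consider a grid with at most $Bm$ intervals per axis. Say that an axis *splits* copy $i$ if it separates $4i-1$ from $4i+1$. Let $f(v)$ be the fraction of copies of $v$ that are split by some axis. Each copy has mass at most $1/(q|V|)$, so
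$$\mathbb Ef\le\frac{KBm}{q|V|}=\tau.$$

Condition on $(i_1,\dots,i_K)$. If some axis $k$ does not split $i_k$, then flipping $\sigma_k$ changes the label without changing the cell, and the conditional accuracy is exactly $1/2$. By Lemma 8, the overall accuracy is at most
$$\frac12+\frac12\,\mathbb E(H^tf)^K\le\frac12+O\big(\varepsilon^{(1+K\gamma)(1-\beta)}\big)\le\frac12+\varepsilon$$
for sufficiently small $\varepsilon$.

Round the distribution to a dataset of polynomial size within total variation distance $\varepsilon/2$. An algorithm with the guarantee in Theorem 2(b) would return accuracy at least $1/2+5\varepsilon/2$ in the YES case and at most $1/2+3\varepsilon/2$ in the NO case. It would therefore distinguish the two cases of Fact 3. ∎

## References

[1] O. A. Hanna, Y. H. Ezzeldin, T. Sadjadpour, C. Fragouli and S. Diggavi, "On distributed quantization for classification," arXiv:1911.00216, 2019.

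[2] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Trans. Autom. Control*, 1985.

[3] D. Severo, E. Domanovitz and A. Khisti, "Regularized classification-aware quantization," arXiv:2107.09716, 2021.

[4] M. Bedaywi, S. Emmons, N. Haghtalab and S. Russell, "Computationally efficient collaborative communication via regularity-based coarsening," arXiv:2608.05327, 2026.

[5] S. Hirahara, R. Ilango and B. Loff, "Communication complexity is NP-hard," arXiv:2507.10426, 2025.

[6] S. Gaspers, T. Z. He and S. Mackenzie, "NP-hardness and additive inapproximability of deterministic communication complexity," arXiv:2508.05597, 2025.

[7] G. Călinescu, A. Dumitrescu, H. Karloff and P.-J. Wan, "Separating points by axis-parallel lines," *Int. J. Comput. Geom. Appl.*, 2005.

[8] S. Kratsch, T. Masařík, I. Muzi, M. Pilipczuk and M. Sorge, "Optimal discretization is fixed-parameter tractable," arXiv:2003.02475, 2020.

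[9] L. Kozma and J. Tan, "Exact algorithms for optimal discretization," arXiv:2608.25197, 2026.

[10] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" *STOC*, 2008.

[11] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[12] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] I. Dinur, E. Mossel and O. Regev, "Conditional hardness for approximate coloring," *SIAM J. Comput.*, 2009.

[14] C. Canonne, V. Guruswami, R. Meka and M. Sudan, "Communication with imperfectly shared randomness," *IEEE Trans. Inf. Theory*, 2017.

[15] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

[16] R. Eldan, "Second-order bounds on correlations between increasing families," arXiv:1912.11641, 2019.

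[17] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[18] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra, "Towards a proof of the 2-to-1 games conjecture?" *STOC*, 2018.

[19] S. Khot, D. Minzer and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Ann. of Math.*, 2023.

[20] Y. Fei, D. Minzer and S. Wang, "On the hardness of 4-to-1 games with perfect completeness," arXiv:2610.12378, 2026.

[21] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, 2010.

[22] S. Srinivasan and A. Yehudayoff, "The discrepancy of greater-than," preprint, 2023.

[23] P. Raghavendra, D. Steurer and M. Tulsiani, "Reductions between expansion problems," *CCC*, 2012; arXiv:1011.2586.

[24] S. Khot, "Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique," *SIAM J. Comput.*, 2006.

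[25] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," *STOC*, 2012.
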